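# Unidentifiability of Causal Representations by Sparse Mechanism Shift and Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse mechanism shift hypothesis suggests that causal variables can be learned by finding the representation in which the fewest mechanisms change between environments. We show that, under general nonlinear mixing, this principle fails for every finite number of environments. Given finitely many continuous positive densities in $n\ge2$ dimensions, we construct a smooth invertible representation in which *any* $n-1$ coordinates are exactly standard Gaussian in *every* environment. All changes can therefore be attributed to a single mechanism. The mixing function omits at most one curve, and for analytic densities we determine exactly when it need omit nothing. We also classify the latent causal models that finitely many environments can never refute, show that any sufficiently weak pattern of interventions can be planted in the data, and show that perfect nonlinear concept erasure costs one dimension for any number of classes.

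## 1 Introduction

Nonlinear latent variable models cannot be identified from a single distribution. The Darmois construction turns any smooth positive density into independent Gaussian components, so independence alone cannot single out the true sources [1, 2]. A standard remedy is to collect data in several environments. This makes nonlinear independent component analysis (ICA) identifiable [3, 4], and it is the basis of much of causal representation learning.

An influential proposal for using such data is the *sparse mechanism shift* hypothesis [5, 6]. In the causal factorization, a change of environment should affect few conditional distributions, while in other factorizations it should affect many. Sparsity of change could then serve as a learning signal for the representation. When the causal variables are observed, minimizing the number of changed mechanisms provably finds the graph, given sufficiently many sparse environments [7].

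To our knowledge, it has remained open whether this principle works when the variables are latent and the mixing is nonlinear. Existing guarantees rest on other constraints, such as perfect interventions on all nodes [8], sparsity of the latent Markov network [9], or restricted noise models [10]. In the fully nonparametric setting, [9] recovers the moral graph from finitely many environments, leaving open whether the directed graph can always be recovered as well.

Behind this problem is a basic question: how many smooth coordinates can have the same distribution in all environments? For linear maps, spurious invariant directions disappear as environments are added [11]. Content identifiability theory assumes a nonlinear version of this behaviour [12]. Concept erasure poses the same question with the opposite aim. Linear erasure of a $K$-class concept removes up to $K-1$ dimensions [13], complete nonlinear erasure was left open in [14], and lossless erasure uses maps that depend on the class label [15]. Classical results provide exactly invariant *measurable* statistics for any finite family of densities [16, 17], but give no smoothness or invertibility.

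Here, we show that the answer is $n-1$, whatever the finite number of environments. First, we prove a counterpart of the Darmois construction for any finite family of densities. Second, we deduce that sparse mechanism shift does not identify causal representations, and we determine exactly which latent causal hypotheses can be refuted. Finally, we show that the spurious coordinates can follow any prescribed model with weak enough changes, or imitate any invariant randomized encoder.

## 2 Latent causal model with changing mechanisms

We observe a random vector $x\in\mathbb R^n$ with density $p_e$ in environment $e=1,\dots,K$. A *representation* is a model

$$x=f(z),\qquad z\in\mathbb R^n,$$

where $f$ is a $C^\infty$ diffeomorphism onto its image, is shared by all environments, and has an image of probability one. The density of $z$ in environment $e$ is

$$f^*p_e=(p_e\circ f)\,|\det Df|. \tag{1}$$

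Data on an embedded copy of $\mathbb R^n$ in a larger space are treated by choosing coordinates on it.

A *latent causal model* adds a directed acyclic graph (DAG) $\mathcal G$ such that

$$f^*p_e(z)=\prod_{i=1}^n m_{e,i}(z_i\mid z_{\mathrm{pa}(i)})\qquad\text{for all }e. \tag{2}$$

The conditional densities $m_{e,i}$ are the *mechanisms*. Following [7], the *shift score* is the number of mechanisms that differ between two environments, summed over all pairs of environments. Two different distributions must differ in some mechanism, so the score is at least $\binom K2$ when the $p_e$ are distinct.

The problem is whether minimizing this score, or the number of mechanisms that ever change, can recover the true model from sufficiently many environments.

## 3 Invariant coordinates always exist

We write $z_{-i}$ for $z$ with its $i$th coordinate deleted.

**Theorem 1.** *Assume the following:*

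*A1. We have $n\ge2$, and $p_1,\dots,p_K$ are continuous, strictly positive probability densities on $\mathbb R^n$.*

*Then there is a $C^\infty$ diffeomorphism $f$ from $\mathbb R^n$ onto $\mathbb R^n\setminus\Gamma$, where $\Gamma$ is a smoothly embedded closed half-line, such that $z=f^{-1}(x)$ satisfies*

$$z_{-i}\sim N(0,I_{n-1})\qquad\text{for every } i \text{ and in every environment.} \tag{3}$$

*Assume in addition:*

*A2. Every nonzero function $\sum_e\lambda_ep_e$ with $\sum_e\lambda_e=0$ takes both signs outside every compact set.*

*Then $f$ can be chosen to map $\mathbb R^n$ onto $\mathbb R^n$.*

*Sketch of proof* (the full proof is in the supplementary material). We construct $f$ on successive spherical shells. On each shell, a diffeomorphism can imitate any random redistribution of mass, up to an error that is uniformly small after integration along any axis-parallel line. This error is cancelled by a suitable redistribution in the next shell, which leaves a smaller error in turn. The redistribution is affine in the posterior probabilities of the environment label.

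This requires each shell to retain some mass that distinguishes the environments. Assumption A2 supplies such mass near infinity. Without A2, we obtain it by cutting the space along a curve. Each point is moved only finitely many times, so the limit is smooth, and its error is zero. ∎

The number $n-1$ is optimal, since invariance of the whole vector $z$ would force all $p_e$ to coincide. The exceptional curve is also sometimes necessary:

**Corollary 1.** *Assume A1 and that the densities are real analytic. If A2 holds, a diffeomorphism of $\mathbb R^n$ achieves (3). If A2 fails, no homeomorphism of $\mathbb R^n$ has even one coordinate whose distribution is the same in all environments.*

*Proof.* Suppose A2 fails. Then some nonzero $d=\sum_e\lambda_ep_e$ with $\sum_e\lambda_e=0$ is nonnegative outside a closed ball $C$. For a homeomorphism $g$ of $\mathbb R^n$, the set $U=\{g_i>\max_C g_i\}$ is open, nonempty and disjoint from $C$. Analyticity gives $\int_Ud>0$. Invariance of $g_i(x)$ would give $\int_Ud=0$. ∎

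For example, the pair $N(0,I)$, $N(0,2I)$ violates A2. On the other hand, take $N(0,I)$ together with its $n$ shifts by the unit vectors. Each of these densities dominates all the others far out in some direction, so A2 holds. This is a model with one intervention on each of $n$ independent variables, and it has a globally invertible representation satisfying (3).

## 4 Consequences for causal representation learning

Call the DAG with edges $z_i\to z_n$, $i<n$, the *star*.

**Corollary 2.** *Under A1, the data have a latent causal model on the star in which only the mechanism of $z_n$ changes. The model can be chosen faithful to the star in every environment.*

*Proof.* Let $\gamma_1$ be the standard Gaussian density. By (3),

$$f^*p_e(z)=\gamma_1(z_1)\cdots\gamma_1(z_{n-1})\,m_{e,n}(z_n\mid z_1,\dots,z_{n-1}).$$

Faithfulness is obtained by a small perturbation of $z_n$, given in Section S6. ∎

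This model attains the smallest possible shift score. If any two environments differ in at least two true mechanisms, the true model has a *strictly larger* score and strictly more changing mechanisms. That already happens when two different nodes are intervened on, one at a time. Requiring faithfulness does not help. Neither does penalizing the number of edges if the true graph is connected, since the star has only $n-1$ edges.

We can describe exactly which hypotheses are affected. A *hypothesis* $(\mathcal G,\mathcal I)$ states that (2) holds for $\mathcal G$ in some representation, and that only the mechanisms of nodes in $\mathcal I$ may change. Call it *irrefutable* if it holds for every finite family of densities satisfying A1.

**Corollary 3.** *A hypothesis $(\mathcal G,\mathcal I)$ is irrefutable if and only if some node in $\mathcal I$ has all the other nodes as parents.*

*Proof.* Sufficiency follows from (3), because independent Gaussian variables factorize according to any DAG on the remaining nodes.

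For necessity, we use the cancellation of the Jacobian in density ratios [3] and the cross-derivative argument of [4, 9]. Choose finitely many Gaussian environments whose log-density ratios span, modulo constants, all the functions $x_i$ and $x_ix_j$. By (1), the latent log-density ratios then span all $f_i$ and $f_if_j$, modulo constants.

Suppose the hypothesis holds for this family but the stated condition fails, and let $v$ be a sink of $\mathcal G$.

If every other node is a parent of $v$, then $v\notin\mathcal I$. The ratios do not depend on $z_v$, so $\partial_vf=0$.

Otherwise, take $w\ne v$ that is not a parent of $v$. No factor in (2) involves both $z_v$ and $z_w$, so $\partial_v\partial_w$ annihilates every $f_i$ and $f_if_j$. Hence

$$(\partial_vf)(\partial_wf)^T+(\partial_wf)(\partial_vf)^T=0,$$

and one of the two vectors vanishes. Both cases contradict the invertibility of $Df$. ∎

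In particular, finitely many environments can never rule out the star in favour of a complete DAG, although these graphs are not Markov equivalent for $n\ge3$. Thus the recovery of the moral graph in [9] cannot in general be strengthened to recovery of the Markov equivalence class by adding finitely many environments.

There is also a consequence for ICA. In the linear case, pairwise independence suffices for identifiability [18]. For $n\ge3$, Theorem 1 gives components that are pairwise independent in every environment. None of them is an invertible function of a source whose distribution changes. Pairwise independence therefore cannot replace mutual independence in the nonlinear theory.

**Summary of theory.** Under unrestricted smooth mixing, finitely many environments always admit $n-1$ invariant coordinates and a single changing mechanism. Finding such a representation is therefore no evidence about the process that generated the data.

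## 5 Prescribing the spurious representation

The construction has considerable freedom. Both results in this section are proved in the supplementary material.

**Extension 1: Planting an arbitrary model.** The spurious coordinates can also change across environments in a prescribed way.

**Theorem 2.** *Assume A1 and that $p_1,\dots,p_K$ are linearly independent. There is $\epsilon_0>0$ with the following property. For any continuous positive probability densities $q_1,\dots,q_K$ on $\mathbb R^n$ with $\sup|q_e/q_1-1|\le\epsilon_0$ for all $e$, there is a representation, omitting one half-line, in which every $z_{-i}$ has in environment $e$ exactly its distribution under $q_e$.*

Take any causal model on $n-1$ variables with a continuous positive density and sufficiently weak soft interventions on arbitrary targets. Append an independent Gaussian variable and apply Theorem 2. The chosen model then appears exactly in the data, including its graph and its intervention targets. The same applies to a nonlinear ICA model with $n-1$ weakly nonstationary sources.

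**Extension 2: Imitating randomized encoders.**

**Theorem 3.** *Assume A1. Let $z'$ be generated from $x$ by a Markov kernel that does not depend on $e$, and suppose $z'\sim N(0,I_n)$ in every environment. There is a sequence of maps $f$ as in Theorem 1, onto $\mathbb R^n$ if A2 holds, for which the law of $(x,f^{-1}(x))$ converges weakly to that of $(x,z')$ in every environment.*

Taking $z'$ independent of $x$ shows that exactly invariant coordinates can be asymptotically uncorrelated with any fixed bounded function of the true variables. At the other extreme, they can be as useful as invariance permits. Regard the environments as the classes of a concept to be erased.

**Corollary 4.** *Assume A1. Let $\hat y$ be any randomized classifier of $x$, with finitely many outputs, whose output distribution is the same in all classes. For any finite-valued task label $y$ and any $\eta>0$, there is a representation satisfying (3) in which a step function of $z_1$ has error within $\eta$ of that of $\hat y$ in every class.*

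*Proof.* Partition $\mathbb R$ into intervals whose Gaussian probabilities are the output probabilities of $\hat y$. Draw $z'_1$ from the Gaussian conditioned on the interval selected by $\hat y$, and append independent Gaussian coordinates. Apply Theorem 3.

Along the resulting sequence, the marginal laws of $x$ and $z_1$ are fixed. By $L^1$ approximation with continuous functions, weak convergence therefore implies convergence of $E[a(x)b(z_1)]$ for all bounded measurable $a,b$. The classification error is a finite sum of such terms. ∎

Thus a smooth encoder that never sees the class label can erase a concept from all adversaries by deleting one coordinate. Its accuracy on a given task can approach that of the best randomized eraser.

## 6 Conclusion

We extended the Darmois construction from one distribution to any finite family. This shows that sparse mechanism shift does not, by itself, identify nonlinearly mixed causal variables from finitely many environments. It also gives an exact classification of irrefutable latent causal hypotheses.

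Our results concern population distributions and place no bound on the derivatives of the mixing function. They leave room for methods that restrict its complexity. They also require finitely many environments, since a complete family of distributions has no nonconstant invariant statistic. With unrestricted mixing and finitely many environments, identifiability must come from further constraints, such as missing edges in the moral graph or restrictions on the mechanisms.

## References

[1] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

[2] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

[3] A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NIPS*, 2016.

[4] A. Hyvärinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

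[5] B. Schölkopf et al. Toward causal representation learning. *Proceedings of the IEEE*, 2021.

[6] Y. Bengio et al. A meta-transfer objective for learning to disentangle causal mechanisms. *ICLR*, 2020.

[7] R. Perry, J. von Kügelgen, and B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

[8] J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*, 2023.

[9] K. Zhang, S. Xie, I. Ng, and Y. Zheng. Causal representation learning from multiple distributions: A general setting. *ICML*, 2024.

[10] I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.

[11] P. von Bünau, F. C. Meinecke, F. Király, and K.-R. Müller. Finding stationary subspaces in multivariate time series. *Physical Review Letters*, 2009.

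[12] L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

[13] N. Belrose et al. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

[14] S. Ravfogel, F. Vargas, Y. Goldberg, and R. Cotterell. Adversarial concept erasure in kernel space. *EMNLP*, 2022.

[15] A. Saillenfest. MUtE: A dual framework for concept erasure and counterfactual interventions. arXiv:2609.11253, 2026.

[16] A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1940.

[17] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.

[18] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[19] R. S. Palais. Extending diffeomorphisms. *Proceedings of the AMS*, 1960. See also M. W. Hirsch, *Differential Topology*, Chapter 8.

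[20] J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 1965.

[21] D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Transactions of the Moscow Mathematical Society*, 1970.

[22] R. E. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Transactions of the AMS*, 1979.

[23] S. Lauritzen. Total variation convergence preserves conditional independence. *Statistics & Probability Letters*, 2024.

---

# Supplementary Material

Approximating rearrangements by diffeomorphisms is a classical technique [21], as is correcting a volume form along an exhaustion [22]. Here we must control $K$ densities and all their marginals simultaneously, and make the limit exact.

## S1 Notation and standard tools

Throughout, $n\ge2$ and a *line* means an axis-parallel line. We write $|v|$ for the Euclidean norm, $|A|$ for Lebesgue measure, $B_r$ for the open ball of radius $r$ about the origin, and $\mathbf 1=(1,\dots,1)^T\in\mathbb R^K$. For a bounded Borel function $F$ of bounded support, scalar or vector valued, define

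$$\|F\|=\sup_{\text{lines }\ell}\Big|\int_\ell F\Big|.$$

A compact set $S$ is *thin* if it meets every line in a finite set. Its closed $w$-neighbourhoods $S^w$ then satisfy $\|1_{S^w}\|\to0$ as $w\downarrow0$. Indeed, the length of $\ell\cap S^w$ is upper semicontinuous in $\ell$ and decreases to zero, so Dini's theorem applies.

A diffeomorphism is *supported in* an open set $W$ if it is the identity outside a compact subset of $W$. We use three standard results.

**Disc theorem** [19]. Let $W\subset\mathbb R^n$ be open and connected. Let $(E_\alpha)$ and $(S_\alpha)$ be finite families with the same index set, each consisting of disjoint smoothly embedded closed $n$-balls in $W$. Then a diffeomorphism supported in $W$ maps each $E_\alpha$ onto $S_\alpha$. The statement for several balls follows from that for one by induction, since removing such a ball leaves $W$ connected.

**Moser's theorem** [20], in its compactly supported form. Let $\rho,\rho'$ be smooth positive functions on a connected open set $W$, with $\rho-\rho'$ compactly supported in $W$ and of integral zero. Then $\psi^*\rho=\rho'$ for a diffeomorphism $\psi$ supported in $W$.

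**Lyapunov's theorem** [16]. If $\Phi:W\to\mathbb R^N$ is Lebesgue integrable and $\theta:W\to[0,1]$ is measurable, then $\int_O\Phi=\int_W\theta\Phi$ for some measurable $O\subset W$.

## S2 Imitating a Markov kernel on one shell

**Lemma 1.** *Let $W$ be bounded, open and connected, with thin boundary. Let $\rho>0$ and $\sigma\ge0$ be bounded smooth functions on $W$ with equal integrals. For every $\eta>0$, some diffeomorphism $\psi$ supported in $W$ satisfies $\big\|\,|\psi^*\rho-\sigma|1_W\big\|\le\eta$.*

*Proof.* By mixing $\sigma$ with a small multiple of its mean, we may assume $\sigma>0$. Take $\chi\in C_c^\infty(W)$ with $0\le\chi\le1$, equal to one on $W\setminus(\partial W)^w$, and put

$$\rho'=(1-\chi)\rho+c\chi\sigma,\qquad c=\frac{\int\chi\rho}{\int\chi\sigma}.$$

Moser's theorem gives $\psi^*\rho=\rho'$. We have $|\rho'-\sigma|\le(1-\chi)(\rho+\sigma)+|c-1|\sigma$. As $w\downarrow0$, we have $c\to1$, and thinness gives the claim. ∎

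**Lemma 2.** *Let $A$ be an open ball or open spherical shell, and let $P:\bar A\to\mathbb R^K$ be continuous. Let $k(z\mid x)\ge0$ be bounded and measurable on $A\times A$, continuous in $z$, with $\int_Ak(z\mid x)\,dz=1$. For every $\eta>0$, there is a diffeomorphism $\psi$ supported in $A$ such that*

$$\Big\|1_A(z)\Big[\varphi(\psi(z),z)\,\psi^*P(z)-\int_A\varphi(x,z)k(z\mid x)P(x)\,dx\Big]\Big\|\le\eta \tag{4}$$

*for all 1-Lipschitz functions $\varphi$ with $|\varphi|\le1$.*

*Proof.* It suffices to obtain the bound $O(\eta)$ for small $\eta$, with constants depending only on $A,P,k$.

*Step 1: Discretize the source.* Choose disjoint closed cubes $C_1,\dots,C_N\subset A$ that cover all but volume $\eta$ of $A$. Take them small enough that their diameters, and the oscillation of $P$ on each, are at most $\eta$. Fix $x_i\in C_i$ and set

$$\kappa_i(z)=\int_{C_i}k(z\mid x)\,dx,$$

extended by zero outside $A$. These functions are continuous on $A$, with $\int\kappa_i=|C_i|$ and $\sum_i\kappa_i=O(1)$. Uniformly in $z\in A$ and $\varphi$,

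$$\int_A\varphi(x,z)k(z\mid x)P(x)\,dx=\sum_i\varphi(x_i,z)P(x_i)\kappa_i(z)+O(\eta). \tag{5}$$

*Step 2: Separate the targets.* We construct finitely many smooth nonzero functions $\sigma_\alpha\ge0$, each with a label $i(\alpha)$, such that for every $i$ and $\varphi$,

$$\Big\|\varphi(x_i,\cdot)\Big(\kappa_i-\sum_{i(\alpha)=i}\sigma_\alpha\Big)\Big\|\le\frac\eta N,
\qquad
|C_i|-\frac\eta N<\sum_{i(\alpha)=i}\int\sigma_\alpha<|C_i|. \tag{6}$$

Their supports will lie in the interiors of disjoint smooth strictly convex bodies $E_\alpha\subset A$, of total volume at most $|A|/2$.

First cut off each $\kappa_i$ near the thin set $\partial A$, mollify it, and scale it down slightly. A partition of unity splits the results into finitely many smooth functions $g_b\ge0$, each supported in a closed ball inside $A$ and each carrying a label $i$. With sufficiently accurate choices, these functions satisfy (6) with room to spare.

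Next choose smooth 1-periodic functions $\zeta_b\ge0$ of mean one, supported modulo one in disjoint closed intervals of total length at most $1/4$. Replace $g_b$ by

$$g_b(z)\,\zeta_b\big(\Lambda(z_1+\dots+z_n)\big).$$

The function $\zeta_b-1$ has a bounded primitive. Integration by parts shows that this replacement changes each line integral against $\varphi(x_i,\cdot)$ by at most a constant times $1/\Lambda$, uniformly in the line and in $\varphi$. Thus (6) still holds for large $\Lambda$.

Each new function is a finite sum of smooth functions, each supported in the intersection of a ball with a closed slab. Its nonzero summands are our $\sigma_\alpha$. These intersections are compact, convex and pairwise disjoint. For large $\Lambda$, their total volume is below $|A|/3$. Enlarging them slightly gives the $E_\alpha$.

*Step 3: Move the mass.* By (6), we can choose disjoint smooth convex bodies $S_\alpha\subset C_{i(\alpha)}$ with $|S_\alpha|=\int\sigma_\alpha$. To do so, slice each cube into boxes of slightly larger volumes and inscribe a body in each box.

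The disc theorem gives $\psi_0$ supported in $A$ with $\psi_0(E_\alpha)=S_\alpha$. Put $\rho=\det D\psi_0$ and $W=A\setminus\bigcup_\alpha E_\alpha$. Then $W$ is connected, its boundary is thin, and

$$\int_{E_\alpha}\rho=\int\sigma_\alpha,\qquad \int_W\rho\le2\eta,\qquad |W|\ge|A|/2.$$

Apply Lemma 1 in the interior of each $E_\alpha$, with target $\sigma_\alpha$. Apply it also in $W$, with the constant target $|W|^{-1}\int_W\rho=O(\eta)$. Choose the errors to sum to at most $\eta$. Let $\psi_1$ be the composition of the resulting maps, and put $\psi=\psi_0\circ\psi_1$. Then

$$\psi(E_\alpha)=S_\alpha,\qquad
\Big\|\,\Big|\det D\psi-\sum_\alpha\sigma_\alpha\Big|1_A\Big\|=O(\eta).$$

We may therefore replace $\det D\psi$ in (4) by $\sum_\alpha\sigma_\alpha$, at cost $O(\eta)$. On $E_\alpha$, we have

$$\varphi(\psi(z),z)P(\psi(z))=\varphi(x_{i(\alpha)},z)P(x_{i(\alpha)})+O(\eta).$$

Also, (6) with $\varphi=1$ gives $\|\sum_\alpha\sigma_\alpha\|=O(1)$. Combining these estimates with (6) and (5) proves (4). ∎

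## S3 Passing errors to the next shell

**Lemma 3.** *Let $r\ge1$, and let $F$ be a continuous $\mathbb R^K$-valued function on $\mathbb R^n$ multiplied by $1_{B_r}$. There is a continuous $G$, supported in $\{r<|z|\le\sqrt n(r+2)\}$, such that*

$$\|F+G\|=0,\qquad \sup|G|\le(2r+1)^n\|F\|.$$

*Proof.* Choose $\beta\in C_c^\infty((r,r+2))$ with $0\le\beta\le1$ and $\int\beta=1$. The operators $(L_iF)(z)=\beta(z_i)\int F\,dz_i$ commute. Define $G$ by

$$F+G=\prod_{i=1}^n(\mathrm{Id}-L_i)F.$$

The right side integrates to zero in each coordinate. The function $G$ is a signed sum of the terms $\prod_{i\in I}L_iF$ over nonempty $I\subset\{1,\dots,n\}$. Each term has the stated support and is bounded by $(2r)^{|I|-1}\|F\|$. Each is continuous by dominated convergence, since the sphere is thin. Summing the bounds proves the claim. ∎

From now on, $P=(p_1,\dots,p_K)^T$ is a vector of continuous positive probability densities. Let

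$$\pi(x)=\frac{P(x)}{\mathbf 1^TP(x)},\qquad
\Sigma_P(\theta)=\int\theta\,P\pi^T\,dx,\qquad
\Sigma_P(A)=\Sigma_P(1_A).$$

The vector $\pi$ is the posterior of a uniformly distributed environment label, so $|\pi|\le1$. The matrix $\Sigma_P(A)$ is positive semidefinite, with trace at most $\int_A\mathbf 1^TP$. Jacobians cancel in the posterior [3], and hence

$$\Sigma_{h^*P}(A)=\Sigma_P(h(A)).$$

For $\epsilon\ge0$, we use the following condition. It is preserved by diffeomorphisms of $\mathbb R^n$.

**Condition R($\epsilon$).** We have $\Sigma_P(\mathbb R^n)\succ8\epsilon I$. Moreover, for every closed ball $C$ there are $\epsilon'>\epsilon$ and functions $\theta_v\ge0$, indexed by the vectors $v$ with $|v-\mathbf 1|\le\epsilon'$, such that

$$\int\theta_vP=v,\qquad \Sigma_P(\theta_v)\succeq8\epsilon I.$$

These functions are uniformly bounded and supported in a common compact set disjoint from $C$.

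This condition implies that the values of $P$ span $\mathbb R^K$ outside every ball. By continuity, $\Sigma_P(U)\succ0$ for the exterior $U$ of any ball.

Fix a target vector $Q=(q_1,\dots,q_K)^T$ of continuous positive probability densities. Write $q=q_1$ and $q(A)=\int_Aq$, and assume

$$|Q/q-\mathbf 1|\le\epsilon. \tag{7}$$

Define

$$c(r)=\frac{\min\{q(z):|z|\le\sqrt n(r+2)\}}{4(2r+1)^n}.$$

For radii $0=r_0<r_1<\cdots$, put $A_1=B_{r_1}$ and $A_j=\{r_{j-1}<|z|<r_j\}$ for $j\ge2$. Let $\hat q_j=q1_{A_j}/q(A_j)$.

**Lemma 4.** *Assume R($\epsilon$) and (7). There are a diffeomorphism $h$ of $\mathbb R^n$, radii with $r_j>\sqrt n(r_{j-1}+2)$, and numbers $\lambda_0,\lambda_1,\ldots\in(0,K]$ with the following properties. With $\tilde P=h^*P$ and $d_j=\int_{B_{r_j}}(\tilde P-Q)$, for all $j\ge1$,*

$$\Sigma_{\tilde P}(A_j)\succeq\lambda_{j-1}I,\qquad \lambda_{j-1}\ge4\epsilon\,q(A_j), \tag{8}$$

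$$|d_j|\,\|\hat q_j\|\le\tfrac12c(r_j)\lambda_j,\qquad |d_j|\le1/r_j. \tag{9}$$

*The radius $r_1$ can be taken arbitrarily large.*

*Proof.* Write $Y_j=\mathbb R^n\setminus B_{r_j}$. We construct diffeomorphisms $h_j$ such that

$$\Sigma_{h_j^*P}(Y_j)\succeq2\lambda_jI,\qquad \lambda_j>4\epsilon\,q(Y_j). \tag{10}$$

Start with $h_0=\mathrm{id}$, and let $2\lambda_0$ be the smallest eigenvalue of $\Sigma_P(\mathbb R^n)$.

Given $h_{j-1}$, put $P'=h_{j-1}^*P$. Choose a closed ball $C$, centred at the origin, containing both $B_{r_{j-1}}$ and the preimage under $h_{j-1}$ of the ball of radius $j$ about the origin. Take $\epsilon'$ and $\theta_v$ from R($\epsilon$), applied to $P'$ and $C$.

Choose $r_j>\sqrt n(r_{j-1}+2)$ so large that $C\subset B_{r_j}$ and, with $\tau=q(Y_j)$,

$$\tau\sup_{v,x}\theta_v(x)\le1,\qquad
\int_{Y_j}\mathbf 1^TQ+\frac{\sqrt K}{r_j}\le\lambda_{j-1}. \tag{11}$$

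Let $U$ be the exterior of a ball containing $C$ and all the supports of the $\theta_v$. By (7), if that ball is large enough, the vector

$$v=\frac1\tau\Big(\int_{Y_j}Q-\int_UP'\Big)$$

satisfies $|v-\mathbf 1|\le\epsilon'$. The function $\theta=\tau\theta_v+1_U$ takes values in $[0,1]$, vanishes on $C$, and satisfies

$$\int\theta P'=\int_{Y_j}Q,\qquad \Sigma_{P'}(\theta)\succ8\epsilon\tau I.$$

Fix $\lambda_j>4\epsilon\tau$ with $\Sigma_{P'}(\theta)\succ2\lambda_jI$. The trace bound gives $\lambda_j\le K$. By Lyapunov's theorem, we may replace $\theta$ in these relations by the indicator of a set $O\subset\mathbb R^n\setminus C$.

By regularity and the Vitali covering theorem, we can approximate $O$ and $\mathbb R^n\setminus(C\cup O)$ by finite unions of closed balls, all mutually disjoint and disjoint from $C$. Here the approximation is in the finite measure $\mathbf 1^TP'\,dx$. By the disc theorem, there is $\psi$ supported in $\mathbb R^n\setminus C$ such that $\psi(Y_j)$ contains the first family of balls and avoids the second. Thus $\psi(Y_j)$ approximates $O$ as accurately as we wish.

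Put $h_j=h_{j-1}\circ\psi$. Since $r_j$ and $\lambda_j$ are already fixed, sufficient accuracy gives (9) and (10) for $h_j$. By (9), (11) and the trace bound, $\Sigma_{h_j^*P}(Y_j)\preceq\lambda_{j-1}I$. Also, $h_j(Y_{j-1})=h_{j-1}(Y_{j-1})$. Subtracting from (10) at stage $j-1$ gives (8).

All later maps agree with $h_j$ on $B_{r_j}$, and $h_j(B_{r_j})$ contains the ball of radius $j$. The limit $h$ is therefore a bijective local diffeomorphism, and it retains (8) and (9). ∎

## S4 The exact construction

**Proposition.** *Assume R($\epsilon$) and (7). There is a $C^\infty$ diffeomorphism $f$ of $\mathbb R^n$ such that $\int_\ell f^*p_e=\int_\ell q_e$ for every $e$ and every line $\ell$.*

*Proof.* Apply Lemma 4. We construct diffeomorphisms $\psi_j$ supported in $A_j$ such that the accumulated errors

$$F_j=\sum_{i\le j}(\psi_i^*\tilde P-Q)1_{A_i}$$

satisfy

$$\|F_j\|\le c(r_j)\lambda_j. \tag{12}$$

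Each $\psi_i$ preserves the total mass of its shell, so $\int F_j=d_j$. Apart from its values on the separating spheres, which affect no line integral, $F_j$ has the form required by Lemma 3. That lemma and (12) then give a function $G_j$ supported in $A_{j+1}$ with

$$\|F_j+G_j\|=0,\qquad |G_j|\le\tfrac14\lambda_jq,\qquad |d_j|=\Big|\int G_j\Big|\le\tfrac14\lambda_j. \tag{13}$$

Start with $F_0=G_0=0$ and $d_0=0$. At stage $j$, define on $A_j$ the target

$$T=Q+G_{j-1}+d_j\hat q_j,$$

and put $b=\int_{A_j}\tilde P$. Since $\int G_{j-1}=-d_{j-1}$,

$$\int_{A_j}T=\int_{A_j}Q-d_{j-1}+d_j=b.$$

Moreover,

$$T-\hat q_jb=\Big(Q-\hat q_j\int_{A_j}Q\Big)+G_{j-1}+d_{j-1}\hat q_j.$$

By (7) and (8), the first term has norm at most $2\epsilon q\le\frac12\lambda_{j-1}\hat q_j$. By (13), each of the other two has norm at most $\frac14\lambda_{j-1}\hat q_j$. Hence

$$|T-\hat q_jb|\le\lambda_{j-1}\hat q_j. \tag{14}$$

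Let $\tilde\pi=\tilde P/(\mathbf 1^T\tilde P)$, and define

$$k(z\mid x)=\hat q_j(z)+\tilde\pi(x)^T\Sigma_{\tilde P}(A_j)^{-1}\big(T(z)-\hat q_j(z)b\big). \tag{15}$$

By (8) and (14), we have $0\le k\le2\hat q_j$. The function $k$ is continuous, and direct integration gives

$$\int_{A_j}k(z\mid x)\,dz=1,\qquad \int_{A_j}k(z\mid x)\tilde P(x)\,dx=T(z). \tag{16}$$

Lemma 2 with $\varphi=1$ now gives $\psi_j$ with

$$\|(\psi_j^*\tilde P-T)1_{A_j}\|\le\tfrac12c(r_j)\lambda_j.$$

Since

$$F_j=(F_{j-1}+G_{j-1})+d_j\hat q_j+(\psi_j^*\tilde P-T)1_{A_j},$$

equations (9) and (13) give (12), completing the induction.

Each $\psi_j$ is the identity near the boundary of its shell, so these maps glue to a smooth diffeomorphism $\psi$ of $\mathbb R^n$. Put $f=h\circ\psi$. For every line $\ell$,

$$\Big|\int_{\ell\cap B_{r_j}}(f^*P-Q)\Big|\le Kc(r_j)\longrightarrow0.$$

Monotone convergence, applied to each component of $f^*P$ and $Q$, proves the claim. ∎

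## S5 Proofs of the theorems

**Lemma 5.** *Assume A1 and that the densities are linearly independent.*

*(a) Assumption A2 implies R(0).*

*(b) There is a diffeomorphism $\iota:\mathbb R^n\to\mathbb R^n\setminus\Gamma$, with $\Gamma$ a smoothly embedded closed half-line, such that $\iota^*P$ satisfies R($\epsilon$) for some $\epsilon>0$.*

*Proof.* (a) Given a closed ball $C$, consider the convex cone of vectors $\int\theta P$ with $\theta\in C_c(\mathbb R^n\setminus C)$ and $\theta\ge0$. Suppose $\mathbf 1$ is not an interior point. Separation gives $a\ne0$ with $a^T\mathbf 1\le0$ and $a^TP\ge0$ outside $C$.

The function $a^TP-(a^T\mathbf 1)p_1$ has coefficients summing to zero and is nonnegative outside $C$. It is nonzero, by linear independence if $a^T\mathbf 1=0$, and by positivity of $p_1$ otherwise. This contradicts A2.

The cone therefore contains a simplex with $\mathbf 1$ in its interior. Convex combinations of the functions representing its vertices give the required $\theta_v$. Linear independence also gives $\Sigma_P(\mathbb R^n)\succ0$.

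(b) The vector $\mathbf 1$ is interior to the convex cone generated by all values of $P$. Otherwise, some $a\ne0$ would satisfy $a^TP\ge0$ everywhere and $\int a^TP\le0$, contradicting linear independence. Hence there are finitely many distinct points $x_i$, with the $P(x_i)$ spanning $\mathbb R^K$, and numbers $a_i>0$ such that

$$\mathbf 1=\sum_ia_iP(x_i).$$

The matrix $M=\sum_ia_iP(x_i)\pi(x_i)^T$ is positive definite.

The complement of the half-line $\{(0,t):t\ge0\}\subset\mathbb R^{n-1}\times\mathbb R$ is diffeomorphic to $\mathbb R^n$ through

$$(u,t)\longmapsto\Big(u,\ \log\big(\sqrt{|u|^2+t^2}-t\big)\Big).$$

Since $n\ge2$, a compactly supported diffeomorphism moves this half-line to a curve $\Gamma$ through all the $x_i$. This defines $\iota$. The curve is a null set, so the components of $\iota^*P$ are probability densities.

Any compact subset of $\mathbb R^n\setminus\Gamma$ misses a neighbourhood of each $x_i$. We can therefore choose bump functions $\phi_i\ge0$ of integral one, supported away from that subset and from $\Gamma$, and arbitrarily close to $x_i$. Then $\int\phi_iP$ and $\Sigma_P(\phi_i)$ are arbitrarily close to $P(x_i)$ and $P(x_i)\pi(x_i)^T$, respectively.

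Because the $P(x_i)$ span $\mathbb R^K$, there is $\epsilon'>0$, independent of the compact subset, for which sufficiently close bumps give

$$v=\sum_ia_i(v)\int\phi_iP,\qquad \tfrac12a_i\le a_i(v)\le2a_i,$$

whenever $|v-\mathbf 1|\le\epsilon'$. For such bumps, $\theta_v=\sum_ia_i(v)\phi_i$ also satisfies $\Sigma_P(\theta_v)\succeq M/4$. Pulling these functions back by $\iota$ proves R($\epsilon$) for all sufficiently small $\epsilon>0$. ∎

**Proof of Theorem 1.** Select from the $p_e$ a basis of their linear span. Every other $p_e$ is a linear combination of this basis with coefficients summing to one, so it suffices to prove (3) for the basis. Assumption A2, if it holds, passes to the basis.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$, and take $Q=\gamma\mathbf 1$. Under A2, apply the Proposition to $P$ using Lemma 5(a). In general, apply it to $\iota^*P$ using Lemma 5(b), and compose with $\iota$. Integrals along lines in direction $i$ are the values of the marginal density of $z_{-i}$, so (3) follows. ∎

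**Proof of Theorem 2.** Take $\epsilon$ from Lemma 5(b), and put $\epsilon_0=\epsilon/\sqrt K$. Then (7) holds. Apply the Proposition to $\iota^*P$ and compose with $\iota$. ∎

**Proof of Theorem 3.** As above, we may assume linear independence and, after pulling back by $\iota$ if necessary, Condition R($\epsilon$). Take $Q=\gamma\mathbf 1$.

We first regularize the kernel. Given $\eta\in(0,1)$, choose a finite continuous partition of unity $(w_i)$ on $\mathbb R^n$, with $a_i=\int w_i\gamma>0$. Require that all but one of the supports have diameter at most $\eta$, and that the remaining function have $a_i\le\eta$.

Given $z'$, select $i$ with probability $w_i(z')$ and resample from $w_i\gamma/a_i$. With probability $\eta$, use an independent Gaussian instead. The result is within $\eta$ of $z'$ with probability at least $1-2\eta$. Its conditional density given $x$ is $m(z,x)\gamma(z)$, where

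$$m(z,x)=\eta+(1-\eta)\sum_i\frac{w_i(z)}{a_i}E[w_i(z')\mid x].$$

This function is bounded, continuous in $z$, and at least $\eta$. It satisfies

$$\int m(z,x)\gamma(z)\,dz=1,\qquad \int m(z,x)P(x)\,dx=\mathbf 1. \tag{17}$$

It suffices to approximate this kernel for each fixed $\eta$.

We change only the first stage of the Proposition. There, $T=\hat q_1b$ with $b=\int_{A_1}\tilde P$. On $A_1\times A_1$, define

$$m_1(z,x)=m(z,h(x))+1-\int m(y,h(x))\hat q_1(y)\,dy,$$

$$m_2(z,x)=m_1(z,x)+\tilde\pi(x)^T\Sigma_{\tilde P}(A_1)^{-1}\Big(b-\int_{A_1}m_1(z,x')\tilde P(x')\,dx'\Big).$$

Direct integration shows that $k(z\mid x)=m_2(z,x)\hat q_1(z)$ satisfies (16).

Let $r_1\to\infty$. Then $\gamma(A_1)\to1$, and (9) gives $b\to\mathbf 1$. Thus the probability of $h(A_1)$ tends to one in every environment, and

$$\Sigma_{\tilde P}(A_1)\longrightarrow\Sigma_P(\mathbb R^n)\succ0.$$

By (17) and boundedness of $m$,

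$$\sup_{z,x\in A_1}|m_2(z,x)-m(z,h(x))|\longrightarrow0.$$

In particular, $k\ge0$ for large $r_1$, so it can replace (15) at the first stage. Each resulting $f$ still satisfies (3) exactly.

For each $r_1$, the map $h$ is Lipschitz on $\bar A_1$. We may therefore choose the accuracy in Lemma 2 so that, for all 1-Lipschitz $\varphi$ with $|\varphi|\le1$,

$$\Big|\int_{A_1}\varphi(f(z),z)f^*P(z)\,dz-\iint_{A_1\times A_1}\varphi(h(x),z)k(z\mid x)\tilde P(x)\,dx\,dz\Big|\le\frac1{r_1}.$$

The mass outside $A_1$ tends to zero, and the double integral tends to

$$\iint\varphi(x,z)m(z,x)\gamma(z)P(x)\,dx\,dz,$$

uniformly in $\varphi$. This proves weak convergence to the regularized joint law in every environment. A diagonal sequence with $\eta\to0$ completes the proof. ∎

## S6 Faithfulness in Corollary 2

It suffices to exclude, in each environment, the finitely many statements

$$z_k\perp z_l\mid z_S,\qquad n\in J:=\{k,l\}\cup S.$$

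These are exactly the pairwise conditional independences not implied by the star.

Suppose one of them holds, and let $u$ be the density of $z_J$ in that environment. Apply a diffeomorphism of $\mathbb R^J$ that changes only $z_n$, is the identity outside a bounded box, and is not the identity. Leave all other coordinates unchanged. The new density $u'$ agrees with $u$ outside the box, and both are positive almost everywhere.

If the independence still held, both densities would be products in $(z_k,z_l)$ for almost every $z_S$. A positive product function is determined by its values outside a bounded rectangle, through

$$u(s,t)=\frac{u(s,t')\,u(s',t)}{u(s',t')}.$$

Thus $u'=u$ almost everywhere. But an increasing homeomorphism of the line that preserves a finite measure with positive density must be the identity. Applying this to almost every line in direction $n$ gives a contradiction. Hence the perturbation destroys the independence.

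By taking the diffeomorphism close to the identity in $C^1$, we make the change in every environment arbitrarily small in total variation. Conditional independence is closed under total variation limits [23], so a small enough perturbation preserves all dependences already present.

After finitely many perturbations, none of the listed independences holds. The coordinates $z_1,\dots,z_{n-1}$ have not changed, so the model still factorizes according to the star, and only its last mechanism varies. ∎
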